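# The Minimax Regret of Structure-aware Learning of Threshold Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Structure-aware Reinforcement Learning (RL) algorithms use the knowledge that a Markov Decision Process (MDP) has an optimal threshold policy. In this paper, we determine how much this knowledge is worth. We consider average reward MDPs on $\{0,\dots,N\}$ whose value function has span at most $H$ and whose state moves by at most $B$ per step in expectation. Under mild conditions on these parameters, we prove that the minimax regret over $n$ steps is
$$\min\{n,\ \sqrt{HNn},\ (BH^2n^2)^{1/3}\}$$
up to universal constants. Thus the threshold structure allows a regret bound that is independent of the number of states, and the best such bound grows as $n^{2/3}$. This exponent cannot be improved even for a single queue with known transition probabilities, a concave value function and a strictly unimodal average reward. The algorithm that attains the rate needs a constant number of registers and constant work per step. We also show that, with several thresholds, the learning time can be exponential in their number.

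## 1 Introduction

In many MDP models of queues and communication systems, one action is optimal below some state and another action is optimal from that state on. A general RL algorithm ignores this and learns a decision for every state. With $N+1$ states, two actions and a value function of span $H$, the best general regret bounds have leading term $\tilde O(\sqrt{HNn})$ [5, 6]. They say nothing when $N$ exceeds the time horizon $n$.

Roy, Borkar, Karandikar and Chaporkar [1] proposed to learn the threshold itself. Their analysis of a controlled queue rests on three properties: the value function has non-increasing differences, a threshold policy is optimal, and the average reward is unimodal in the threshold. Their Structure-Aware Learning (SAL) algorithm moves the threshold along an estimated gradient and uses $O(N)$ storage. In their simulations it converges faster than Q-learning, which they attribute to the smaller policy space. The analysis in [1], and in its extension to several thresholds [2], is asymptotic. It leaves open how large the gain from the structure can be.

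In this paper, we answer this question by matching lower and upper bounds. If the state moves by at most $B$ per step in expectation, knowing that a threshold policy is optimal replaces $N$ in the rate $\sqrt{HNn}$ by
$$\min\{N,\ (B^2Hn)^{1/3}\},$$
and by nothing smaller. The dependence on $n$ and $N$ stays the same in the queue of [1] with an unknown state-dependent reward, even when all three properties above hold. Counting policies does not explain the gain, since there are still $N+2$ threshold policies. The gain arises because one long passage through the state space tests many thresholds together.

Several earlier works are related. Monotonicity of value functions is imposed on Q-learning in [3], with asymptotic guarantees. The closest work is that of Azar, Lazaric and Brunskill [7], who compete with the best of $m$ given policies while assuming a span bound only for the best one. For known $H$, their regret is $\tilde O(H\sqrt{mn}+Hm)$, and $m=N+2$ for threshold policies. Sharper bounds are known for particular queues whose rates are described by a few parameters [8, 9, 10]. In [8], the leading term is independent of $N$. Zhang et al. [11] remove the dependence on $N$ when trajectories of a few policies suffice to evaluate all the others. We assume no parametric form, no drift condition and no such counterfactual information. To our knowledge, neither a bound independent of $N$ nor a matching lower bound was known in this setting.

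We borrow several techniques. The averaging argument in the lower bounds is from [12], and the use of slow transitions attached to a tree is adapted from [4]. Abandoning a policy whose reward contradicts the span bound appears in [7]. Our confidence levels avoid logarithmic factors in the spirit of [13].

Section 2 states the problem and Section 3 gives the lower bounds. Section 4 presents the matching algorithm, whose complexity is discussed in Section 5. Section 6 treats several thresholds and Section 7 concludes. The proofs are in the appendices.

## 2 System Model & Problem Formulation

The state space is $\mathcal S=\{0,\dots,N\}$ with $N\ge1$, and the actions are $A_1$ and $A_2$. At time $t$, the learner observes the state $X_t$ and chooses an action $Z_t$. The reward $R_t\in[0,1]$ and the next state are then drawn from an unknown law that depends only on $(X_t,Z_t)$. We write $\mathbb E_{i,a}$ for expectation over one such draw $(R,X')$ from state $i$ under action $a$.

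For $T\in\{0,\dots,N+1\}$, the threshold policy $a_T$ chooses $A_2$ in states $i<T$ and $A_1$ elsewhere. Its average reward is denoted by $\sigma(T)$ when this does not depend on the initial state. Fix $H\ge1$ and $B\ge1$.

**Assumption 1.** There are $\sigma\in[0,1]$, $V:\mathcal S\to[0,H]$ and a threshold $T^*$ such that
$$\sigma+V(i)=\max_a\ \mathbb E_{i,a}[R+V(X')]\qquad\text{for all } i\in\mathcal S,\tag{1}$$
and the maximum is attained at $a=a_{T^*}(i)$.

Then $\sigma$ is the optimal average reward. A constant may be added to $V$, so only its span matters.

**Assumption 2.** $\mathbb E_{i,a}|X'-i|\le B$ for all $i$ and $a$.

Every birth and death chain satisfies Assumption 2 with $B=1$. Larger values of $B$ allow batch arrivals and departures.

The regret of a learner is
$$\mathrm{Reg}(n)=n\sigma-\mathbb E\sum_{t=1}^nR_t .$$
The learner may be randomized, may use the whole history, and knows $n,N,H,B$. The minimax regret $\mathrm{Reg}^*(n)$ is the smallest worst-case regret over all MDPs satisfying both assumptions and all initial states. Throughout,
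$$\Phi=\min\{n,\ \sqrt{HNn},\ (BH^2n^2)^{1/3}\}.$$

## 3 Limits of Structure-aware Learning

We begin with the queue of [1], with arrival probability $2/3$. Under either action, the state moves from $i$ to $(i-1)^+$ with probability $1/3$. With the remaining probability, it stays at $i$ under $A_1$ and moves to $i+1$ under $A_2$. In state $N$, choosing $A_2$ counts as choosing $A_1$.

If the only reward is a constant $r$ for choosing $A_2$, then choosing $A_2$ whenever possible is optimal and there is nothing to learn. We therefore add a bonus in one unknown state $k$. The reward is Bernoulli with mean
$$\tfrac12+r\,I\{a=A_2\}+r\,I\{i=k\}.\tag{2}$$

**Theorem 1.** *Let $N\ge8$. There are $r>0$ and a set of values of $k$ such that each of the queues (2) has the following properties.*

1. *It satisfies Assumptions 1 and 2 with $B=1$ and $T^*=k$.*
2. *$V(i+1)-V(i)$ is non-increasing in $i$.*
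3. *$\sigma(T)$ is strictly increasing on $\{0,\dots,k\}$ and strictly decreasing on $\{k,\dots,N\}$.*

*Moreover, every learner that starts in state $N$ has, in at least one of these queues,*
$$\mathrm{Reg}(n)\ge\tfrac1{128}\min\{n,\ \sqrt{Nn},\ (Hn^2)^{1/3}\}.$$

*Proof.* See Appendix B. ∎

**Remark 1.** The bound holds when the learner knows everything except $k$. In particular, the additional simulated transitions used by SAL do not help. Note also that $H$ bounds only the span. The mixing times of these queues grow with $N$.

The next theorem gives the dependence on all four parameters.

**Theorem 2.** *If $N\ge80$ and $H\ge\max\{8,2\log_2B\}$, then $\mathrm{Reg}^*(n)\ge\Phi/1120$ for every $n\ge1$. This holds even when the rewards are deterministic and known.*

*Proof.* See Appendix C. ∎

When $N\le(B^2Hn)^{1/3}$, this lower bound is of order $\min\{n,\sqrt{HNn}\}$. Some restriction on the movement of the state is therefore needed for a bound independent of $N$. The threshold structure is needed as well.

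**Proposition 1.** *If the maximizing policy in (1) is not required to be a threshold policy, the minimax regret is at least $\frac1{85}\min\{n,\sqrt{Nn}\}$, even for $B=H=1$.*

*Proof.* See Appendix F. ∎

## 4 A Minimax Optimal Online RL Algorithm

### 4.1 Sweep Based RL Framework

The average reward of a wrong threshold may reveal nothing about the direction of $T^*$. For example, let $A_2$ move the state up by one and $A_1$ move it down by one, within $\mathcal S$. Let the action $a_{T^*}(i)$ have mean reward $\frac12+\epsilon$ and the other action $\frac12-\epsilon$. Then $V$ is constant, and $\sigma(T)=\frac12$ for every $T\in\{1,\dots,N\}$ other than $T^*$.

A round trip across an interval is more informative. The upward passage agrees with every threshold above the interval, and the downward passage agrees with every threshold below it. A poor reward on either passage rules out all the corresponding thresholds. However, even an optimal passage can fall short by $H$, because its endpoints have different values. The interval must be wide enough to make this allowance affordable.

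We keep the records in *accounts*. An account has a target $g\le1$, a limit $\Lambda>0$ and a balance that starts at zero. Each time step is charged to one account, chosen before the step. A *stretch* is a maximal run of consecutive steps charged to the same account. The balance decreases by $2H$ at the start of each stretch and increases by $g-R_t$ at each step charged. The account is *overdrawn* as soon as its balance exceeds $\Lambda$.

**Lemma 1.** *Let an account be opened at a stopping time, with limit $\Lambda$ and target $g=\sigma-\delta$, where $0<\delta\le1$. The conditional probability that it is overdrawn while all actions charged to it agree with $a_{T^*}$ is at most $\frac43e^{-\delta\Lambda/(4H)}$.*

*Proof.* See Appendix D. ∎

A *sweep test* with center $z$ and half-width $w$ opens two accounts and alternates between two modes.

- In the *rising* mode, it chooses $A_2$ until the state is at least $z+w$. These steps are charged to the rising account.
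- In the *falling* mode, it chooses $A_1$ until the state is less than $z-w$. These steps are charged to the falling account.

The test starts in the rising mode if the current state is less than $z+w$, and in the falling mode otherwise. It ends at the first overdraft. The actions in the rising account agree with every threshold $T\ge z+w$. Those in the falling account agree with every $T\le z-w$.

### 4.2 Online RL Algorithm

The algorithm uses sweep tests to bisect an interval of candidate thresholds, and then tries the remaining candidates one by one. If every candidate fails to earn the target, the target is lowered. Set
$$w=\lceil(B^2Hn)^{1/3}\rceil,\qquad\rho=\lceil Bn^2\rceil,\qquad s=\lceil\log_2(2\rho+1)\rceil,$$
$$I_0=\{0,\dots,N+1\}\cap[X_1-\rho,\ X_1+\rho+1].$$
Let $K=N+2$ if $N+1\le4w$, and $K=4w+1+2s^2$ otherwise. Let $D=7K\lceil H\rceil$, and let $J\ge0$ be the least integer with $4^{J+1}D\ge n$. For $0\le j\le J$, put
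$$\epsilon_j=2^{-j},\qquad L_j=J-j+1,\qquad\Lambda_j=\frac{4HL_j}{\epsilon_j},\qquad t_j=4^{j+1}DL_j .$$

**Algorithm 1: Sweep and Bisect (SAB)**

*Procedure* Round$(g,\Lambda)$, in which every account has target $g$:

1. Set $[lo,hi]\leftarrow I_0$.
2. While $hi-lo>4w$, run a sweep test with center $z=\lfloor(lo+hi)/2\rfloor$, half-width $w$ and both limits equal to $s\Lambda$.
   - If the rising account is overdrawn, set $hi\leftarrow z+w-1$.
   - If the falling account is overdrawn, set $lo\leftarrow z-w+1$.
3. For $T=lo,\dots,hi$, open an account with limit $\Lambda$ and follow $a_T$ until it is overdrawn.

*Main loop*, stopped after $n$ steps in total:

1. Set $u\leftarrow1$.
2. For $j=0,\dots,J$, run epoch $j$ for $t_j$ steps. In it, call Round$(u-2\epsilon_j,\Lambda_j)$ repeatedly, and set $u\leftarrow u-\epsilon_j$ after each completed call. Abandon the current call when the epoch ends.

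**Theorem 3.** *There is a universal constant $C_0$ such that, under Assumptions 1 and 2, SAB satisfies $\mathrm{Reg}(n)\le C_0\Phi$ for every initial state.*

*Proof.* See Appendix E. ∎

Theorems 2 and 3 give our main result.

**Corollary 1.** *For $N\ge80$, $B\ge1$, $H\ge\max\{8,2\log_2B\}$ and $n\ge1$,*
$$\mathrm{Reg}^*(n)=\Theta\Big(\min\{n,\ \sqrt{HNn},\ (BH^2n^2)^{1/3}\}\Big),$$
*with universal constants.*

**Remark 2.** The proof of Theorem 3 uses (1) only through the inequality
$$\sigma+V(i)\le\mathbb E_{i,a_{T^*}(i)}[R+V(X')].\tag{3}$$
Hence SAB has the same regret bound against any threshold policy whose own Poisson equation has a solution of span at most $H$. The optimal policy need not be a threshold policy, and $\sigma(T)$ need not be unimodal. Without unimodality, the gradient method of [1] aims only at a local maximum.

## 5 Computational and Storage Complexity

Apart from its parameters, SAB stores $lo$, $hi$, the current threshold or center, the mode, two balances, $u$, $j$ and time counters. Every test lasts at least one step, so a constant number of arithmetic operations is performed between consecutive steps. The table of value function estimates kept by SAL is therefore unnecessary for minimax optimal learning.

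**Table 1.** Algorithms for learning a threshold. Storage is counted in registers.

| Algorithm | Storage | Computation | Regret bound |
|---|---|---|---|
| SAL [1] | $O(N)$ | $O(1)$ per step | none given |
| Policy advice [7], known $H$ | $O(N)$ | $O(N)$ per policy selection | $\tilde O(H\sqrt{Nn}+HN)$ |
| SAB | $O(1)$ | $O(1)$ per step | $O(\Phi)$ |

## 6 Possible Extensions

An extension to several threshold parameters is suggested in [1]. Suppose that a state consists of a level in $\{0,\dots,N\}$ and a phase, and that the optimal policy has a separate threshold on the level for each phase. Theorem 3 has no analogue that is polynomial in the number of phases.

**Proposition 2.** *Let $d\ge1$ and $n\le\min\{N,2^{d-1}\}$. Consider such MDPs with $2d$ phases, in which the value function has span at most $2$ and the level changes by at most one per step. Every learner has $\mathrm{Reg}(n)\ge n/(2d)$ in one of them.*

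*Proof.* See Appendix F. ∎

The order of the thresholds is unknown in this construction, so it does not cover the ordered thresholds of [2]. We also leave open the dependence on $H$ for chains with only nearest-neighbor moves. For that subclass, Theorems 1 and 3 determine the dependence on $n$ and $N$. For large $N$, they only place the exponent of $H$ between $1/3$ and $2/3$.

## 7 Conclusions

We have found, up to universal constants, the minimax regret of learning in an MDP that is known to have an optimal threshold policy. The structure caps the effective number of states at $(B^2Hn)^{1/3}$. Concavity of the value function and unimodality of the average reward do not improve the resulting exponent $2/3$. The optimal rate is attained with constant storage, by sweeps that test many thresholds at once.

## Appendix A: An Averaging Lemma

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and the bound
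$$\mathrm{KL}(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y))\le\frac{(x-y)^2}{y(1-y)}.\tag{4}$$
The following argument is standard [12, 4].

**Lemma 2.** *Let $P_0,\dots,P_M$ be MDPs with the same initial state. Suppose that $P_k$ differs from $P_0$ only on a set $E_k$ of state-action pairs, and that $E_1,\dots,E_M$ are disjoint. Suppose that the one-step divergence $\mathrm{KL}(P_0\|P_k)$ is at most $\kappa$ at each pair. Let $\nu_k$ count the times $t\le n$ with $(X_t,Z_t)\in E_k$, and let $\beta>0$. If $M\ge4\beta$ and $M\ge8\beta^2\kappa n$, then for every learner some $k\ge1$ satisfies $\mathbb E_k\nu_k\le n/(2\beta)$.*

*Proof.* Choose $k$ with $\mathbb E_0\nu_k\le n/M$. By the chain rule, the divergence between the laws of the history under $P_0$ and $P_k$ is at most $\kappa n/M\le1/(8\beta^2)$. Their total variation distance is thus at most $1/(4\beta)$. Since $0\le\nu_k\le n$, we get $\mathbb E_k\nu_k\le n/M+n/(4\beta)\le n/(2\beta)$. ∎

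## Appendix B: Proof of Theorem 1

Put
$$r=\tfrac1{32}\min\{1,\ \sqrt{N/n},\ (H/n)^{1/3}\},\qquad M=\min\{N,\ \lfloor H/(3r)\rfloor\},$$
and let $k$ range over $\{N-M+1,\dots,N\}$. Note that $M\ge\min\{N,H/(4r)\}\ge8$.

**Structure.** Take $V(i)=-3r(i-k)^+$. Its differences are non-increasing, and its span is at most $3rM\le H$. The values of $\mathbb E_{i,a}[R+V(X')]-V(i)$ are as follows, where the last column applies to $i<N$.

| | $A_1$ | $A_2$ |
|---|---|---|
| $i<k$ | $\frac12$ | $\frac12+r$ |
| $i=k$ | $\frac12+r$ | $\frac12+2r-2r=\frac12$ |
| $i>k$ | $\frac12+r$ | $\frac12+r+r-2r=\frac12$ |

So (1) holds with $\sigma=\frac12+r$ and $T^*=k$.

Under $a_T$ with $T\le N$, the stationary probability of a state $i\le T$ is $2^i/(2^{T+1}-1)$. Therefore
$$\sigma(T)=\frac12+r-r\,\frac{2^T-2^kI\{T\ge k\}}{2^{T+1}-1}.$$
For $T<k$, the fraction is positive and strictly decreasing. It vanishes at $T=k$. It is strictly increasing for $T\ge k$, because $(x-2^k)/(2x-1)$ increases in $x\ge1$. This proves the three properties.

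**Regret.** Let $\nu_k$ count the visits to state $k$, and let $\alpha$ count the choices of $A_2$. The conditional mean of $X_{t+1}-X_t$ is at least $\frac23I\{Z_t=A_2\}-\frac13$. Since $X_1=N\ge X_{n+1}$, it follows that $\mathbb E_k\alpha\le n/2$. By (2),
$$\mathrm{Reg}(n)=r\,(n-\mathbb E_k\alpha-\mathbb E_k\nu_k)\ge r\,(n/2-\mathbb E_k\nu_k).$$

Let $P_0$ be the queue without the bonus. By (4), we may take $\kappa=6r^2$. The choice of $r$ gives $192r^2n\le\min\{N,H/(4r)\}\le M$. Lemma 2 with $\beta=2$ now provides a $k$ with $\mathbb E_k\nu_k\le n/4$. For this $k$, the regret is at least $rn/4$, as claimed. ∎

## Appendix C: Proof of Theorem 2

Put $\eta=\Phi/(70n)\le1/70$, $h=H/2\ge4$ and $h'=(1-\eta)h$. Let $m=2^\ell$ be the largest power of two not exceeding $\min\{B,N\}$. By hypothesis, $\ell\le h$. Define
$$\epsilon=\frac{h-h'}{2(h+h'+2\ell)}\in\Big[\frac\eta8,\frac\eta3\Big],\qquad C=\min\Big\{\Big\lfloor\frac{N+1}{m+1}\Big\rfloor,\Big\lfloor\frac H{2\eta}\Big\rfloor\Big\},\qquad M=Cm.$$
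Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we obtain
$$M\ge\min\{N/4,\ BH/(8\eta)\}\ge20.\tag{5}$$

**The reference MDP.** For $0\le c<C$, cell $c$ consists of a bottom state $\underline c=c(m+1)$, a top state $\overline c=\underline c+m$, and the $m-1$ inner states between them. We arrange the inner states as a complete binary search tree with $\ell$ levels.

Each state-action pair has one destination and a deterministic reward. A *fast* pair moves to its destination with probability $1/2$, and a *slow* pair does so with probability $1/h$. Otherwise the state is unchanged.

| Pair | Destination | Speed | Reward |
|---|---|---|---|
| $(\overline c,A_2)$ | top of cell $\min\{c+1,C-1\}$ | fast | $1/2$ |
| $(\overline c,A_1)$ | $\underline c$ | slow | $1$ |
| $(\underline c,A_1)$ | bottom of cell $(c-1)^+$ | fast | $1/2$ |
| $(\underline c,A_2)$ | root of the tree | fast | $1/2$ |
| (inner state, $A_1$) | left child | fast | $1/2$ |
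| (inner state, $A_2$) | right child | fast | $1/2$ |

If the required root or child does not exist, the pair is called an *arm*. An arm is slow, has reward $0$ and has destination $\overline c$. Each cell has $m$ arms, so there are $M$ arms in total. In any state above the last cell, both actions move down by one and give reward $\frac12+\epsilon$. These spare states cannot be reached from the initial state $0$.

Call this MDP $P_0$. Let $V_0$ equal $h/2$ at the top states and $0$ at the other states of the cells. Every pair in the cells satisfies
$$\mathbb E_{i,a}[R+V_0(X')]-V_0(i)=\tfrac12.\tag{6}$$

**The alternatives.** In $P_k$, the $k$th arm moves with probability $1/h'$ instead of $1/h$. The mean displacement of every pair is at most $(m+1)/2\le B$, so Assumption 2 holds.

Let $x$ be the state of the $k$th arm, and let $c^*$ be its cell. Put $T^*=x$ if the arm uses $A_1$, and $T^*=x+1$ if it uses $A_2$. Then $a_{T^*}$ chooses this arm at $x$, and $\underline{c^*}<T^*\le\overline{c^*}$.

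Give fast pairs length $2$ and slow pairs length $h$. For $i$ in the cells, let $\tau(i)$ be the length of a shortest path from $i$ to $x$. The policy $a_{T^*}$ follows a shortest path from every $i\ne x$, as the following cases show.

- From $\underline{c^*}$, or from an ancestor of $x$ in its tree, it descends directly to $x$ by the search tree property.
- From $\underline c$ with $c>c^*$, it moves along the bottom states to $\underline{c^*}$ and then descends.
- From $\overline c$, it makes $|c-c^*|$ moves between cells, one move from a top to a bottom, and $\ell$ moves down the tree. Every path to $x$ needs these moves.
- From every other state of a cell $c$, it descends to an arm, moves to $\overline c$, and continues as in the previous case. Any path to $x$ from such a state must use an arm. It needs at least as many tree moves to reach one, since all arms have the same depth. It also needs the moves listed in the previous case.

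In particular, $\tau(\overline{c^*})=h+2\ell$ and $\tau\le2C+2h+4\ell\le2C+6h$.

Set $V=V_0-\epsilon\tau$ on the cells, and give the spare states the value of the last top state. Consider a pair in the cells, other than the $k$th arm, with destination $i'$ and length $\omega$. By (6),
$$\mathbb E_{i,a}[R+V(X')]-V(i)=\frac12+\epsilon\,\frac{\tau(i)-\tau(i')}\omega\le\frac12+\epsilon,$$
with equality along shortest paths. For the $k$th arm, the left side equals
$$\frac{h/2-\epsilon(h+2\ell)}{h'}=\frac12+\epsilon,$$
by the definition of $\epsilon$. It also equals $\frac12+\epsilon$ at the spare states. Hence (1) holds with $\sigma=\frac12+\epsilon$ and maximizer $a_{T^*}$. The span of $V$ is at most
$$\frac h2+\frac\eta3(2C+6h)\le\frac H4+\frac H3+\eta H\le H.$$
Thus $P_k$ satisfies Assumption 1.

**Regret.** In $P_k$, the left side of (6) exceeds $\frac12$ only at the $k$th arm, and there by $\eta/(2(1-\eta))\le5\epsilon$. Let $\nu_k$ count the uses of this arm. Summing over time and using $V_0(X_1)=0\le V_0(X_{n+1})$ gives
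$$\mathrm{Reg}(n)\ge\epsilon n-5\epsilon\,\mathbb E_k\nu_k.$$

By (4), the one-step divergence is at most $\eta^2/(h'-1)$, so we may take $\kappa=4\eta^2/H$. We have $\eta^2\le HN/(70^2n)$ and $\eta^3\le BH^2/(70^3n)$. Together with (5), these give $200\kappa n\le M$. Lemma 2 with $\beta=5$ provides a $k$ with $\mathbb E_k\nu_k\le n/10$. In this MDP,
$$\mathrm{Reg}(n)\ge\epsilon n/2\ge\eta n/16=\Phi/1120.\qquad∎$$

## Appendix D: Proof of Lemma 1

Let $\lambda=\delta/(4H)$ and $\phi=1-\lambda V$. Since $\lambda H\le\frac14$, we have $\frac34\le\phi\le1$.

Consider a step from state $i$ with action $a_{T^*}(i)$, and put $y=\sigma-R\in[-1,1]$. Inequality (3) says that $\mathbb E[V(X')-y]\ge V(i)$. Using $e^{\lambda y}\le1+\lambda y+\lambda^2$,
$$
\begin{aligned}
\mathbb E[e^{\lambda y}\phi(X')]&\le1-\lambda\,\mathbb E[V(X')-y]+\lambda^2H+\lambda^2\\
&\le\phi(i)+2\lambda^2H\ \le\ \phi(i)(1+4\lambda^2H)\ \le\ e^{\lambda\delta}\phi(i).
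\end{aligned}
$$
Since $g-R=y-\delta$, this gives
$$\mathbb E[e^{\lambda(g-R)}\phi(X')]\le\phi(i).\tag{7}$$

Let $b$ be the balance. Let $Y$ be the state reached by the most recent step charged to the account, and initially the state in which the account is opened. Consider $W=e^{\lambda b}\phi(Y)$, stopped just before the first charged action that disagrees with $a_{T^*}$.

At the start of a stretch, $b$ falls by $2H$ and $Y$ is replaced by the current state. This cannot increase $W$, because $e^{-2\lambda H}\le1-\lambda H\le\min\phi$. During a stretch, (7) applies. At other times, $W$ is constant. Hence $W$ is a non-negative supermartingale with initial value at most $1$.

The event in the lemma forces $W\ge\frac34e^{\lambda\Lambda}$ at some time. By the maximal inequality for non-negative supermartingales, its probability is at most $\frac43e^{-\lambda\Lambda}$. ∎

## Appendix E: Proof of Theorem 3

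We first bound the shortfall in one round, on every sample path.

**Lemma 3.** *For any round in epoch $j$, completed or not,*
$$\sum_t(g-R_t)\le\frac{DL_j}{\epsilon_j}+\frac Hw\sum_t|X_{t+1}-X_t|,$$
*where the sums run over the steps of the round. The last term can be omitted if $N+1\le4w$.*

*Proof.* A sweep test changes the length $x=hi-lo$ to at most $x/2+w$, so it at least halves $x-2w$. Initially $x\le2\rho+1\le2^s$. Hence a round has at most $s$ sweep tests, and it has none if $N+1\le4w$. Step 3 opens at most $\min\{N+2,4w+1\}$ accounts.

The left side of the claim equals the sum of the final balances plus $2H$ times the number of stretches. Each balance exceeds its limit by at most $1$.

In a sweep test, every stretch except the first and the last moves the state by more than $2w$. Each account in step 3 has at most one stretch. The number of stretches is therefore at most the number of accounts plus $\sum_t|X_{t+1}-X_t|/(2w)$. The second term is absent when there are no sweep tests.

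There are at most $K$ accounts, and their limits sum to at most $K\Lambda_j$. The claim follows from $K(\Lambda_j+1+2H)\le7KHL_j/\epsilon_j$. ∎

Let $u_j$ be the value of $u$ at the end of epoch $j$, and put $u_{-1}=1$. Let $\sigma'$ be the minimum of $\sigma$ and the value of $u$ at the end of the run. A round with a non-positive target has no overdraft. So $u$ stays positive and $\sigma'\ge0$.

**Lemma 4.** *On every sample path,*
$$\sum_{t=1}^n(\sigma'-R_t)\le37\cdot2^JD+\frac Hw\sum_{t=1}^n|X_{t+1}-X_t|.$$
*The last term can be omitted if $N+1\le4w$.*

*Proof.* Put $x_j=u_j-\sigma'\ge0$. Let $t_j'\le t_j$ be the number of steps executed in epoch $j$. Equality holds in all but the last executed epoch.

Epoch $j$ contains at most $x_{j-1}/\epsilon_j$ completed rounds and at most one unfinished round. Every target in it is at least $u_j-2\epsilon_j=\sigma'+x_j-2\epsilon_j$. By Lemma 3, apart from the movement term, the epoch contributes at most
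$$x_{j-1}4^jDL_j+2^jDL_j+2\epsilon_jt_j-x_jt_j'.$$

For $j\ge1$, the first term is at most $x_{j-1}t_{j-1}$. It is cancelled by the last term of the preceding epoch. For $j=0$, it is at most $DL_0\le2^JD$. The two middle terms sum to $9\cdot2^jDL_j$, and $\sum_{j=0}^J2^jL_j\le4\cdot2^J$. ∎

It remains to show that $u$ rarely falls far below $\sigma$.

**Lemma 5.** $\mathbb E[\sigma-\sigma']\le10\cdot2^{-J}+1/n$.

*Proof.* Let $G$ be the event that $|X_t-X_1|\le\rho$ for all $t\le n$. By Assumption 2 and Markov's inequality, $\mathbb P(G^c)\le Bn/\rho\le1/n$. Let $T^\circ$ be the point of $I_0$ nearest to $T^*$. On $G$, the policies $a_{T^\circ}$ and $a_{T^*}$ agree at $X_1,\dots,X_n$.

Say that an account *covers* $T^\circ$ if its overdraft would remove $T^\circ$ from the current candidates. This is determined when the account is opened. All actions charged to such an account agree with $a_{T^\circ}$. In one round, at most $s$ sweep accounts and one account from step 3 cover $T^\circ$. The round can be completed only if one of them is overdrawn.

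Fix an epoch $j$ and an integer $k\ge1$. During this epoch, $u$ is a multiple of $\epsilon_j$. Exactly one such multiple $v$ satisfies
$$(k-1)\epsilon_j<\sigma-v\le k\epsilon_j.$$
At most one round of the epoch can lower $u$ to $v$, namely the round with target $v-\epsilon_j$. If this target is non-positive, the round is never completed. Otherwise the target is $\sigma-\delta$ with $k\epsilon_j<\delta\le1$. By Lemma 1, the probability that $G$ holds and this round is completed is at most
$$\tfrac43\big(e^{-kL_j}+se^{-skL_j}\big)\le\tfrac83e^{-kL_j}.$$

If $\sigma'<\sigma$, then some completed round lowered $u$ to $\sigma'$. Therefore
$$
\begin{aligned}
\mathbb E[(\sigma-\sigma')I_G]&\le\frac83\sum_{j=0}^J\sum_{k\ge1}k\epsilon_je^{-kL_j}\\
&\le\frac{8}{3(1-e^{-1})^2}\sum_{j=0}^J2^{-j}e^{-(J-j+1)}\\
&\le\frac{8\cdot2^{-J}}{3(1-e^{-1})^2(e-2)}\ \le\ 10\cdot2^{-J}.
\end{aligned}
$$
On $G^c$, we use $\sigma-\sigma'\le1$. ∎

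We now prove the theorem. Lemmas 4 and 5 and Assumption 2 give
$$\mathrm{Reg}(n)\le37\cdot2^JD+10n2^{-J}+1+\frac{HBn}w\,I\{N+1>4w\}.$$
If $n\ge D$, then $4^JD\le n\le4^{J+1}D$, and the first three terms total at most $58\sqrt{Dn}$. If $n<D$, then $\mathrm{Reg}(n)\le n\le\sqrt{Dn}$.

Since $\rho\le w^6$, we have $s^2=O(w)$. Hence $D=O(H\min\{N,w\})$. The last term is present only when $w\le N$, and it is at most $\sqrt{Hwn}$ because $w^3\ge B^2Hn$. Thus
$$\mathrm{Reg}(n)=O\Big(\sqrt{H\min\{N,w\}\,n}\Big).$$
Finally, $w\le2(B^2Hn)^{1/3}$ and $\mathrm{Reg}(n)\le n$. These give $\mathrm{Reg}(n)=O(\Phi)$. ∎

## Appendix F: Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Let $q=\frac12\min\{1,N/n\}$ and $\epsilon=\sqrt q/5$. The chain starts at $0$. Under either action, it moves up by one with probability $q$ and otherwise stays. State $N$ is absorbing. Draw independent uniform actions $\theta_0,\dots,\theta_N$, and let the reward be Bernoulli with mean $\frac12+\epsilon I\{a=\theta_i\}$. Then (1) holds with $V=0$ and $\sigma=\frac12+\epsilon$.

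Fix $t\le n$. We have $\mathbb P(X_t=N)\le qn/N\le\frac12$. The probability that $X_t<N$ and the chain has already spent more than $2/q$ steps in $X_t$ is at most $e^{-2}$. So neither event occurs with probability at least $1/3$.

Condition on such a state path, and on the values $\theta_i$ for $i\ne X_t$. By (4), the divergence between the histories under the two values of $\theta_{X_t}$ is at most $(2/q)\,6\epsilon^2\le\frac12$. Their total variation distance is at most $\frac12$, so $Z_t\ne\theta_{X_t}$ with probability at least $\frac14$. The regret, averaged over $\theta$, is therefore at least $\epsilon n/12\ge\frac1{85}\min\{n,\sqrt{Nn}\}$. ∎

**Proof of Proposition 2.** We use a combination lock whose progress is hidden by random state labels, a device familiar from agnostic RL [14]. The phases are the pairs $(j,e)\in\{1,\dots,d\}\times\{0,1\}$. Draw a uniform word $\theta\in\{A_1,A_2\}^d$ and independent uniform bits $y_0,\dots,y_N$. Call the state $(i,j,e)$ *live* if $j=1$ or $e=y_i$. The initial state is $(0,1,0)$. Put $i'=\min\{i+1,N\}$.

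- If $j<d$, the reward is $0$. The next state is $(i',j+1,y_{i'})$ if the current state is live and the action is $\theta_j$. Otherwise it is $(i',j+1,1-y_{i'})$.
- If $j=d$, the next state is $(i',1,0)$. The reward is $1$ if the current state is live and the action is $\theta_d$, and $0$ otherwise.

Equation (1) holds with $\sigma=1/d$, where $V=(j-1)/d$ at live states and $V=(j-1)/d-1$ at the other states. The span is at most $2$. The action $\theta_j$ is optimal in phase $(j,e)$ at every level. So each phase has an optimal threshold, equal to $0$ or $N+1$.

Since $n\le N$, every observed label $e$ with $j>1$ is masked by a fresh uniform bit. Until the first positive reward, the run can therefore be coupled with a run in which these labels are independent uniform bits and all rewards are zero. The latter run is independent of $\theta$ and tries at most $n/d\le2^{d-1}$ words. Hence the probability of any positive reward is at most $\frac12$. The total reward never exceeds $n/d$, so its mean is at most $n/(2d)$. The regret is thus at least $n/(2d)$ for some choice of $\theta$ and $y$. ∎
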